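# Federated Sampling under Similarity: The Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds are needed to sample from a strongly log-concave distribution on $\mathbb R^d$ whose potential is split among clients. In federated optimization, local computation replaces the condition number $L/\mu$ by $\delta/\mu$, where $\delta$ measures how much the clients' Hessians differ. We prove the counterpart for sampling. We construct a Langevin chain whose steps are each described by one number, and compute its whole trajectory by an accelerated iteration with control variates. For $\delta\ge\mu$ and other parameters polynomial in $d$, this takes $O(\sqrt{\delta/\mu}\,\log d)$ rounds, with messages of length nearly linear in $d$. In high dimension we prove a lower bound that matches up to a constant. It holds for arbitrary randomized protocols, even if the mode is known and $\exp(d^{1/4})$ bits may be sent.

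## 1 Introduction

We study federated sampling, where $N$ clients and a server must draw a point from
$$\pi(\mathrm dx)\propto e^{-f(x)}\,\mathrm dx,\qquad f=\frac1N\sum_{c=1}^N f_c,\tag{1}$$
and only client $c$ knows $f_c:\mathbb R^d\to\mathbb R$. For a Bayesian posterior, $f_c$ is the negative log-prior plus $N$ times the client's negative log-likelihood. We take $f$ to be $\mu$-strongly convex and $L$-smooth, and write $\kappa=L/\mu$.

The standard approach runs local Langevin chains and averages them periodically (Deng et al., 2024). The chains drift toward different local posteriors, and the resulting guarantee requires a number of rounds polynomial in $d$ and $\kappa$.

For minimizing $f$, the value of local computation is well understood. If local and global Hessians differ by at most $\delta$, with $\delta\ge\mu$, then $O(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds suffice (Kovalev et al., 2022). This is optimal among methods obeying a linear span restriction (Arjevani and Shamir, 2015). To our knowledge, the corresponding question for sampling was open: *how many rounds are needed when the clients are similar?*

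Sampling has an additional difficulty. In optimization, a drift correction eventually needs to be accurate only at the minimizer. A sampler keeps moving over a region of radius up to $\sqrt{d/\mu}$, so a correction computed at one point soon becomes stale.

We show that, in high dimension, the answer is
$$\Theta\Big(1+\frac{\log d}{\log(1+\sqrt{\mu/\delta})}\Big),\qquad\text{which is }\ \Theta\big(\sqrt{\delta/\mu}\,\log d\big)\ \text{ for }\delta\ge\mu .$$
Corollary 5.3 gives the precise range of parameters. There are three contributions.

- **One number per Langevin step suffices.** We give a chain that uses one directional derivative per step and reaches Wasserstein error $\epsilon/\sqrt\mu$ in $\tilde O(\kappa d/\epsilon^2)$ steps (Theorem 4.3).
- **Local computation accelerates sampling.** Our algorithm, PathLD, keeps one scalar control variate for every step of the trajectory. Its number of rounds depends only logarithmically on $\kappa$, $d$ and $1/\epsilon$ (Corollary 4.7).
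- **The number of rounds is optimal.** The lower bound places no restriction on local computation or on the content of messages (Theorem 5.2).

**Table 1.** Communication for constant accuracy, $\delta\ge\mu$, and a start near the mode. Rows marked † use total variation. The others use Wasserstein distance.

| | Rounds | Numbers per message |
|---|---|---|
| Local Langevin (Deng et al., 2024) | $\tilde O(\mathrm{poly}(\kappa)\,d)$ | $d$ |
| Picard iteration† (Anari et al., 2024) | $\tilde O(\kappa)$ | $\tilde O(\mathrm{poly}(\kappa)\,d^{3/2})$ |
| Gradient queries†, $\kappa\le2$ (OpenAI, 2026) | $d^{o(1)}$ | $O(d)$ |
| **PathLD** | $O(\sqrt{\delta/\mu}\,\log(\kappa d))$ | $\tilde O(\kappa d)$ |
| **Lower bound**, $\delta/\mu\le d^{1/8}$ | $\Omega(\sqrt{\delta/\mu}\,\log d)$ | up to $\exp(d^{1/4})$ bits in total |

**Notations.** We write $|\cdot|$ for the Euclidean norm and $W_2$ for the Wasserstein distance of order two. The Bregman divergence of $\varphi$ is $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. The symbol $\tilde O$ hides logarithmic factors.

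## 2 Federated Sampling and PathLD

**Assumptions.** The constants below are known to all parties.

**A1 (Regularity).** The function $f$ is $\mu$-strongly convex, and each $\nabla f_c$ is $L$-Lipschitz.

**A2 (Similarity).** The server knows a function $f_0$ such that $\nabla f-\nabla f_0$ is $\delta$-Lipschitz, with $0<\delta\le L$.

**A3 (Initialization).** For all $c\ge1$, $|\nabla f_c(0)|\le\zeta$. We set $\psi=d+\zeta^2/\mu$.

Typically one client acts as the server, and $f_0=f_1$. The choice $f_0=0$, $\delta=L$ is always available.

**Protocols.** A protocol has $R\ge1$ rounds. In each round, every client sends a bit string to the server, which then broadcasts a bit string. All parties share public randomness. The server outputs the sample, which is *$\epsilon$-accurate* if its law is within $\epsilon/\sqrt\mu$ of $\pi$ in $W_2$.

**A step described by one number.** Fix a step size $\gamma$, a length $M$, and $T=\gamma M$. Let $(U_k,Z_k)_{k<M}$ be public, independent, standard Gaussian vectors in $\mathbb R^d$. For $s\in\mathbb R$, define
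$$\Xi_k(s)=-\gamma sU_k+\sigma(s)Z_k,\qquad \sigma(s)=\sqrt{2\gamma-\min\{\gamma^2s^2,\gamma\}} .$$
The *reference chain* is
$$X^\star_0=0,\qquad X^\star_{k+1}=X^\star_k+\Xi_k\big(\langle U_k,\nabla f(X^\star_k)\rangle\big).\tag{2}$$
The first term of $\Xi_k$ estimates the Langevin drift and creates noise. The second term injects correspondingly less noise.

**PathLD.** Running (2) directly would take $M$ rounds. Instead, the server simulates a full trajectory with $f_0$, and the clients correct all its steps at once. The same $(U_k,Z_k)$ are used in every round. Set
$$\tau=2\sqrt{\delta/\mu},\qquad \beta=\frac{\tau}{1+\tau},\qquad\lambda=\mu\tau,\qquad\varrho=T^{-1/2}.$$
Let $Q$ round a number without bias to one of its two neighbors in $\varrho\mathbb Z$, using fresh randomness. All parties hold paths $x^r,y^r,z^r$, which are zero for $r=0$. For a function $\varphi$, write
$$\mathsf G^r_k(\varphi)=\nabla\varphi(y^r_k)+\beta\big(\nabla\varphi(x^{r-1}_k)-\nabla\varphi(y^{r-1}_k)\big).$$

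**Algorithm 1 (PathLD).** For $r=1,\dots,R$:

1. All parties set $y^r=\beta x^{r-1}+(1-\beta)z^{r-1}$.
2. Client $c$ uploads $q^r_{c,k}=Q(\langle U_k,\mathsf G^r_k(f_c)\rangle)$ for all $k<M$.
3. The server forms the control variates $\xi^r_k=\frac1N\sum_cq^r_{c,k}-\langle U_k,\mathsf G^r_k(f_0)\rangle$.
4. The server sets $z^r_0=0$ and computes, for $k=0,\dots,M-1$,
$$\begin{aligned}
x^r_k&=\beta x^{r-1}_k+(1-\beta)z^r_k,\\
s^r_k&=Q\Big(\xi^r_k+\big\langle U_k,\ \nabla f_0(x^r_k)+\mu(z^r_k-x^r_k)+\lambda(z^r_k-z^{r-1}_k)\big\rangle\Big),\\
z^r_{k+1}&=z^r_k+\Xi_k(s^r_k).
\end{aligned}$$
5. The server broadcasts $(s^r_k)_{k<M}$, from which the clients rebuild $z^r$ and $x^r$.

The output is $z^R_M$.

**Remark 2.1.** Each message holds $M$ numbers, although a path has $Md$ coordinates. Each party evaluates $O(M)$ directional derivatives per round. All updates are explicit, and the server needs only the sum of the uploads.

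## 3 Related Work

**Federated sampling.** Plassier et al. (2023) add control variates to local Langevin steps, and Vono et al. (2022) compress the gradients. Liang et al. (2026) add a drift variate to federated Hamiltonian Monte Carlo to reach a number of rounds logarithmic in $d$. Jordan et al. (2019) exploit similarity through a surrogate posterior with a fixed linear correction, which leaves an approximation error. We know of no earlier sampler with the $\sqrt{\delta/\mu}$ dependence.

**Parallel and query complexity.** Shen and Lee (2019) and Anari et al. (2024) refine trajectories under fixed noise by Picard iteration, on short time windows. Chewi et al. (2023) show that sampling Gaussians in total variation takes $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ queries. For $\kappa\le2$, OpenAI (2026) gives an upper bound of $d^{o(1)}$ queries and a lower bound of $\Omega(\log d)$. Query lower bounds do not cover our model, where a client may process its entire function before speaking.

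**Techniques.** Drift correction comes from DANE (Shamir et al., 2014) and Scaffold (Karimireddy et al., 2020). Mangold et al. (2025) analyze Scaffold by separating a contraction under common noise from the error of a reference chain, and we split our error in the same way. Our iteration combines acceleration for the sum of a gradient and a monotone operator (Chen et al., 2017) with the reflected correction of Malitsky and Tam (2020).

Gaussian directional derivatives (Nesterov and Spokoiny, 2017) and communication by shared seeds and scalars (Qin et al., 2024) are known devices. So is reducing the injected noise to offset gradient noise (Vollmer et al., 2016). Our lower bound combines the chain of Nesterov (2004) with pointer chasing (Nisan and Wigderson, 1993). Round lower bounds for unrestricted protocols are also known for linear programming (Assadi et al., 2019).

## 4 Convergence Rate for PathLD

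We first show that the reference chain approaches $\pi$, then that the computed paths approach the reference chain. Throughout this section we assume A1–A3 and
$$\gamma\le\frac1{128\,Ld\log(ed)} .\tag{3}$$

### 4.1 Accuracy of the Reference Chain

The first two lemmas concern a single step, so we drop the index $k$.

**Lemma 4.1.** *Let $g,g'\in\mathbb R^d$, $s=\langle U,g\rangle+\eta$ and $s'=\langle U,g'\rangle$. Suppose that $(U,\eta)$ is independent of $Z$, $\mathbb E[\eta\mid U]=0$ and $\mathbb E[\eta^2\mid U]\le v$. Then*
$$\mathbb E\,\Xi(s)=-\gamma g,\qquad \mathbb E|\Xi(s)-\Xi(s')|^2\le2(d+1)\gamma^2\big(|g-g'|^2+v\big).$$

**Lemma 4.2.** *Let $g\in\mathbb R^d$ and $s=\langle U,g\rangle$. There is a standard Gaussian vector $G=G(g,U,Z)$ such that*
$$\mathbb E\big|\Xi(s)+\gamma g-\sqrt{2\gamma}\,G\big|^2\le3\gamma^2|g|^2+d\gamma^2\,\mathbb E(s^2-1/\gamma)_+ .$$

Estimating a gradient from one direction ordinarily costs a variance of order $d|g|^2$. Here the factor $d$ multiplies only a tail term, because the noise orthogonal to $g$ serves as Langevin noise.

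**Theorem 4.3.** *For all $k\le M$,*
$$\mu W_2^2\big(\mathrm{law}(X^\star_k),\pi\big)\le2\psi e^{-\gamma\mu k/2}+37\gamma Ld .$$

The proofs are in Appendix B. Up to constants, this is the bound of Durmus et al. (2019) for the Langevin algorithm with full gradients.

### 4.2 Contraction of the Paths

For sequences of random vectors, define
$$\langle a,a'\rangle_{\mathcal H}=\gamma\sum_{k<M}\mathbb E\langle a_k,a'_k\rangle,\qquad\|a\|^2=\langle a,a\rangle_{\mathcal H}.$$
Gradients act on sequences term by term. Let $h=f-f_0$ and $\nu=(d+1)\gamma$. The forces that drive $X^\star$ and $z^r$ are
$$g^\star=\nabla f(X^\star),\qquad g^r=\nabla f_0(x^r)+\mathsf G^r(h)+\mu(z^r-x^r)+\lambda(z^r-z^{r-1}).$$

**Lemma 4.4.** *For $r\ge1$, the error $u^r=z^r-X^\star$ satisfies*
$$\tfrac12\mathbb E|u^r_M|^2+\langle u^r,g^r-g^\star\rangle_{\mathcal H}\le\nu\|g^r-g^\star\|^2+\nu .$$

Up to the small terms on the right, the relation between a path and minus its force is therefore monotone. This allows acceleration over the entire horizon. Set $\phi=f-\frac\mu2|\cdot|^2$ and
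$$v^r=z^r-z^{r-1},\qquad w^r=\nabla h(x^r)-\nabla h(y^r),\qquad D^r=\gamma\sum_{k<M}\mathbb E\,D_\phi(x^r_k,X^\star_k),$$
with $v^0=0$. Our Lyapunov function is
$$\Phi^r=(1+\tau)\Big(D^r+\frac\mu2\|u^r\|^2\Big)-\langle w^r,u^r\rangle_{\mathcal H}+\frac\lambda6\|v^r\|^2 .$$

**Lemma 4.5.** *For $r\ge0$, $\Phi^r\ge\frac38(1+\tau)\mu\|u^r\|^2$. For $r\ge1$,*
$$\Phi^r+\tfrac12\mathbb E|u^r_M|^2\le\beta\,\Phi^{r-1}+\nu .$$

Both lemmas are proved in Appendix C.1.

### 4.3 A Non-Asymptotic Rate

**Theorem 4.6.** *The output of PathLD satisfies*
$$\mu W_2^2\big(\mathrm{law}(z^R_M),\pi\big)\le4\psi e^{-\mu T/2}+98\gamma Ld+20(1+\tau)LT\psi\,\beta^R .$$

The three terms account for mixing, for discretization and rounding, and for the finite number of rounds.

**Corollary 4.7.** *Let $\epsilon\in(0,1]$ and $\Lambda=\log(e\kappa\psi/\epsilon)$. For a suitable $\gamma$, PathLD is $\epsilon$-accurate with*
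$$R=O\Big(1+\frac{\Lambda}{\log(1+\sqrt{\mu/\delta})}\Big),\qquad M=O\Big(\kappa d\,\big(\log(ed)+\epsilon^{-2}\big)\Lambda\Big).$$
*Each message has $O(M\Lambda)$ bits in expectation.*

See Appendix C.2 for the proofs. Without similarity, the corollary gives $O(\sqrt\kappa\,\Lambda)$ rounds. If $\delta=O(\mu)$, it gives $O(\Lambda)$ rounds.

## 5 A Matching Lower Bound

### 5.1 Encoding Pointers in Convex Cones

In pointer chasing, Alice holds $A:[n]\to[n]$ and Bob holds $B:[n]\to[n]$. Let $A_j=A$ for odd $j$ and $A_j=B$ for even $j$. The pointers are $p_0=1$ and $p_j=A_j(p_{j-1})$, and the goal is to find $p_J$.

Fix unit vectors $a^j_p\in\mathbb R^b$, for $0\le j\le J$ and $p\in[n]$, such that
$$\Big|\langle a^j_p,a^j_q\rangle-\frac j{2J}\Big|\le\frac1{4J}\qquad(p\ne q).\tag{4}$$
Write a point of $\mathbb R^d$ as $(w,x_0,\dots,x_J)\in\mathbb R^m\times(\mathbb R^b)^{J+1}$, and let $x_{-1}=w$. Define the closed convex cones
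$$K_0=\{(w,x_0):|w|\le\langle x_0,a^0_1\rangle\},\qquad K_j=\mathrm{cone}\big\{(a^{j-1}_p,a^j_{A_j(p)}):p\in[n]\big\}\quad(1\le j\le J).$$
Half of the clients hold
$$f_1=\frac\mu2|\cdot|^2+\frac\delta2\sum_{j\text{ odd}}\mathrm{dist}^2\big((x_{j-1},x_j),K_j\big).$$
The others hold $f_2$, defined in the same way with even $j$. The server holds $f_0=f_1$. Thus $f_1$ depends only on $A$, and $f_2$ only on $B$. Let $\omega=2\,\mathrm{arsinh}\sqrt{\mu/\delta}$.

**Lemma 5.1.** *This instance satisfies A1–A3 with $L=\mu+\delta$ and $\zeta=0$. For each $w$, the last block of the minimizer of $f(w,\cdot)$ is $\alpha_Ja^J_{p_J}$, where $\alpha_J\ge|w|e^{-(J+1)\omega}$.*

The mode of $\pi$ is zero and reveals nothing. A typical sample, however, has $|w|\gtrsim\sqrt{m/L}$. This displacement travels along the pointers and remains visible for order $(\log d)/\omega$ links.

### 5.2 The Number of Rounds

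**Theorem 5.2.** *There is an absolute constant $d_0$ such that the following holds. Let $d\ge d_0$, $\delta\le d^{1/8}\mu$, and $N$ be even. Suppose that, on every instance satisfying A1–A3 with $L=\mu+\delta$, $\zeta=0$ and $f_0=f_1$, a protocol is $1$-accurate and sends at most $\exp(d^{1/4})$ bits in expectation. Then*
$$R\ge\frac{\log d}{64\log(1+\sqrt{\mu/\delta})}-2 .$$

We prove the lemma and the theorem in Appendix D. Combining the theorem with Corollary 4.7 gives our main result.

**Corollary 5.3.** *Fix $C\ge1$. Let $N$ be even, $\epsilon\le1$, $\delta\le\min\{L-\mu,d^{1/8}\mu\}$, and $N,\kappa,\psi,1/\epsilon\le d^C$. For large $d$, the least number of rounds of an $\epsilon$-accurate protocol sending at most $\exp(d^{1/4})$ bits in expectation is*
$$\Theta\Big(1+\frac{\log d}{\log(1+\sqrt{\mu/\delta})}\Big),$$
*with constants depending only on $C$. PathLD attains it.*

## 6 Conclusion

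Local computation gives federated sampling the same $\sqrt{\delta/\mu}$ dependence as federated optimization. In high dimension, both this factor and the factor $\log d$ are necessary, even when the mode is known.

Our optimality claim concerns rounds. The messages of PathLD carry a factor $\kappa/\epsilon^2$, and we do not know whether it can be removed without adding rounds. Guarantees in total variation and with stochastic gradients also remain open.

## A Preliminaries

If $\varphi$ is convex and $L$-smooth, then (Nesterov, 2004, Theorem 2.1.5)
$$\tfrac1{2L}|\nabla\varphi(x)-\nabla\varphi(y)|^2\le D_\varphi(x,y)\le\tfrac L2|x-y|^2 .\tag{5}$$
We also use the following standard facts.

**Lemma A.1.** *Let $V$ be $\mu$-strongly convex and $L$-smooth on $\mathbb R^p$, with minimizer $\hat x$. Let $X$ have density proportional to $e^{-V}$. Then:*

1. *$\mathbb E|X-\hat x|^2\le p/\mu$.*
2. *$\mathbb Ee^{\langle v,\nabla V(X)\rangle}\le e^{L|v|^2/2}$ for all $v$, and $\mathbb E|\nabla V(X)|^2\le Lp$.*
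3. *$\mathbb P\big(|X|^2\le p/(e^3L)\big)\le e^{-p}$.*

*Proof.* Integration by parts gives $\mathbb E\langle\nabla V(X),X-\hat x\rangle=p$, and strong convexity gives item 1.

For item 2, integrate $e^{-V(x)+\langle v,\nabla V(x)\rangle}\le e^{-V(x-v)+L|v|^2/2}$. Expanding at $v=0$ gives the second moment.

For item 3, $\int e^{-V}\ge e^{-V(\hat x)}(2\pi/L)^{p/2}$, so the density is at most $(L/2\pi)^{p/2}$. A ball of radius $t$ has volume at most $(2\pi et^2/p)^{p/2}$. Multiply these bounds at $t^2=p/(e^3L)$. ∎

The minimizer of $f$ has norm at most $\zeta/\mu$. Hence, for $X\sim\pi$,
$$\mu\,\mathbb E|X|^2\le2\psi .\tag{6}$$

## B Accuracy of the Reference Chain

### B.1 One Step – Proof of Lemmas 4.1 and 4.2

The function $\sigma$ is $\gamma$-Lipschitz. Indeed, it is constant where $\gamma s^2\ge1$, and elsewhere $|\sigma'(s)|=\gamma^2|s|/\sigma(s)\le\gamma$.

*Proof of Lemma 4.1.* The mean follows from $\mathbb E[UU^\top]=I$. Since $Z$ is centered and independent of $(U,\eta)$,
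$$\mathbb E|\Xi(s)-\Xi(s')|^2=\gamma^2\,\mathbb E\big[(s-s')^2|U|^2\big]+d\,\mathbb E\big(\sigma(s)-\sigma(s')\big)^2 .$$
As $\mathbb E[\langle U,a\rangle^2|U|^2]=(d+2)|a|^2$, the first term is at most $\gamma^2((d+2)|g-g'|^2+dv)$. The second is at most $d\gamma^2(|g-g'|^2+v)$. ∎

*Proof of Lemma 4.2.* If $g=0$, take $G=Z$. Otherwise let $n=g/|g|$, $P=I-nn^\top$, $u=\langle U,n\rangle$ and $z=\langle Z,n\rangle$, so that $s=|g|u$. Given $(u,z)$, the vector $P\Xi(s)$ is centered Gaussian with covariance $\theta^2P$, where
$$\theta^2=\gamma^2s^2+\sigma(s)^2=2\gamma+\gamma^2(s^2-1/\gamma)_+ .$$
Therefore $G=zn+P\Xi(s)/\theta$ is standard Gaussian.

Along $n$, the error $\Xi(s)+\gamma g-\sqrt{2\gamma}G$ equals $\gamma|g|(1-u^2)+(\sigma(s)-\sigma(0))z$. Its second moment is at most $3\gamma^2|g|^2$. The orthogonal part has second moment
$$(d-1)\,\mathbb E(\theta-\sqrt{2\gamma})^2\le d\,\mathbb E(\theta^2-2\gamma).\qquad∎$$

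### B.2 Coupling with the Diffusion – Proof of Theorem 4.3

**The error of one step under $\pi$.** Let $X\sim\pi$ be independent of $(U,Z)$, and let $s=\langle U,\nabla f(X)\rangle$. Put $\ell=\log(ed)\le d$, $t^2=\ell/(2Ld)$ and $a=\gamma^{-1/2}$. By Lemma A.1,
$$\mathbb Ee^{t|s|}\le2\,\mathbb Ee^{Lt^2|U|^2/2}=2(1-Lt^2)^{-d/2}\le2e^{\ell/2}.$$
For $y\ge0$, both $y^2$ and $2y$ are at most $e^y$. Applying this to $y=t(|s|-a)$ when $|s|\ge a$ gives
$$(s^2-a^2)_+\le t^{-2}(1+ta)e^{t(|s|-a)}\le2t^{-2}e^{-ta/2}e^{t|s|}.$$
By (3), $ta\ge8\ell$. Thus $\mathbb E(s^2-a^2)_+\le8Ld(ed)^{-7/2}\le L$. Lemma 4.2, applied conditionally on $X$, now yields
$$\mathbb E\big|\Xi(s)+\gamma\nabla f(X)-\sqrt{2\gamma}\,G\big|^2\le4\gamma^2Ld .\tag{7}$$

**The coupling.** We construct a solution of $\mathrm dY_t=-\nabla f(Y_t)\mathrm dt+\sqrt2\,\mathrm dB_t$ from an independent $Y_0\sim\pi$. On $[k\gamma,(k+1)\gamma]$, let $B$ have increment $\sqrt\gamma\,G_k$, where $G_k=G(\nabla f(Y_{k\gamma}),U_k,Z_k)$. Fill in the interval with an independent Brownian bridge.

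Given the past, $G_k$ is standard Gaussian. So $B$ is a Brownian motion independent of $Y_0$, and $Y_t\sim\pi$ for all $t$. For $0\le t\le\gamma$,
$$\mathbb E|Y_{k\gamma+t}-Y_{k\gamma}|^2\le2t^2Ld+4td\le5td .\tag{8}$$

Let $\Delta_k=X^\star_k-Y_{k\gamma}$, $g=\nabla f(X^\star_k)$ and $\bar g_t=\nabla f(Y_{k\gamma+t})$. Then $\Delta_{k+1}=\Delta_k-I_k+H_k$, with
$$I_k=\int_0^\gamma(g-\bar g_t)\,\mathrm dt,\qquad H_k=\Xi_k(\langle U_k,g\rangle)+\gamma g-\sqrt{2\gamma}\,G_k .$$
Since $H_k$ is centered given the past,
$$\mathbb E|\Delta_{k+1}|^2\le\mathbb E|\Delta_k|^2-2\,\mathbb E\langle\Delta_k,I_k\rangle+2\,\mathbb E|I_k|^2+2\,\mathbb E|H_k|^2 .\tag{9}$$

**The noise term.** The vector $H_k$ is the sum of the error in (7), taken at $X=Y_{k\gamma}$, and the conditionally centered version of $\Xi_k(\langle U_k,g\rangle)-\Xi_k(\langle U_k,\bar g_0\rangle)$. Lemma 4.1 gives
$$2\,\mathbb E|H_k|^2\le8(d+1)\gamma^2\,\mathbb E|g-\bar g_0|^2+16\gamma^2Ld .$$

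**The drift term.** The three-point identity reads
$$\langle\Delta_k,g-\bar g_t\rangle=D_f(Y_{k\gamma},X^\star_k)+D_f(X^\star_k,Y_{k\gamma+t})-D_f(Y_{k\gamma},Y_{k\gamma+t}).$$
Using strong convexity, (5) and (8), we obtain
$$2\,\mathbb E\langle\Delta_k,I_k\rangle\ge\frac{\gamma\mu}2\mathbb E|\Delta_k|^2+\frac\gamma{2L}\mathbb E|g-\bar g_0|^2+\frac1L\int_0^\gamma\mathbb E|g-\bar g_t|^2\mathrm dt-\frac52\gamma^2Ld .$$
Also $2|I_k|^2\le2\gamma\int_0^\gamma|g-\bar g_t|^2\mathrm dt$.

By (3), $2\gamma\le1/L$ and $8(d+1)\gamma\le1/(2L)$. So (9) becomes
$$\mathbb E|\Delta_{k+1}|^2\le(1-\gamma\mu/2)\,\mathbb E|\Delta_k|^2+\tfrac{37}2\gamma^2Ld .$$
Iterate, and bound $\mathbb E|\Delta_0|^2$ by (6). ∎

## C Convergence of PathLD

### C.1 Contraction – Proof of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* Let $\mathcal F_k$ be generated by $(U_j,Z_j)_{j<k}$ and by the rounding randomness used at indices $j<k$ in all rounds. The scalar $s^r_k$ depends only on $U_k$, on path values at index $k$, and on rounding at index $k$. By induction on $k$, the vectors $x^r_k,y^r_k,z^r_k,g^r_k$ are $\mathcal F_k$-measurable for every $r$. In particular, they are independent of $(U_k,Z_k)$, although the noise is reused across rounds. They are square integrable because all gradients are Lipschitz.

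We have $s^r_k=\langle U_k,g^r_k\rangle+\eta^r_k$, where $\eta^r_k$ is the clients' average rounding error plus the server's rounding error. Given $\mathcal F_k$ and $U_k$, this error is centered,独立 of $Z_k$ (that is, independent of $Z_k$), and has variance at most $\varrho^2$. Lemma 4.1, applied conditionally on $\mathcal F_k$, gives
$$\mathbb E|u^r_{k+1}|^2\le\mathbb E|u^r_k|^2-2\gamma\,\mathbb E\langle u^r_k,g^r_k-g^\star_k\rangle+2\nu\gamma\big(\mathbb E|g^r_k-g^\star_k|^2+\varrho^2\big).$$
Sum over $k<M$, using $u^r_0=0$ and $T\varrho^2=1$. ∎

*Proof of Lemma 4.5.* All inner products are in $\mathcal H$. Since $x^r-y^r=v^r/(1+\tau)$ and $\delta/\tau=\lambda/4$, A2 gives
$$\|w^r\|\le\tfrac\lambda4\|v^r\| .\tag{10}$$
Hence $|\langle w^r,u^r\rangle|\le\frac\lambda8(\|v^r\|^2+\|u^r\|^2)$. Together with $D^r\ge0$, this proves the lower bound on $\Phi^r$.

Let $p^r=\nabla\phi(x^r)-\nabla\phi(X^\star)$. Because $\mathsf G^r(h)=\nabla h(x^r)-w^r+\beta w^{r-1}$,
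$$g^r-g^\star=p^r+\mu u^r+(\lambda v^r-w^r)+\beta w^{r-1}.\tag{11}$$

**The left side of Lemma 4.4.** We have $u^r=(x^r-X^\star)+\tau(x^r-x^{r-1})$. By (5), $\langle p^r,x^r-X^\star\rangle\ge D^r+\|p^r\|^2/(2L)$. By convexity of $D_\phi(\cdot,X^\star_k)$, $\langle p^r,x^r-x^{r-1}\rangle\ge D^r-D^{r-1}$. Using also $u^r=u^{r-1}+v^r$ and (10), we get
$$\begin{aligned}
\langle p^r,u^r\rangle&\ge(1+\tau)D^r-\tau D^{r-1}+\tfrac1{2L}\|p^r\|^2,\\
\lambda\langle v^r,u^r\rangle&=\tfrac\lambda2\big(\|u^r\|^2-\|u^{r-1}\|^2+\|v^r\|^2\big),\\
\beta\langle w^{r-1},u^r\rangle&\ge\beta\langle w^{r-1},u^{r-1}\rangle-\tfrac\lambda8\big(\|v^r\|^2+\beta\|v^{r-1}\|^2\big).
\end{aligned}$$

**The right side of Lemma 4.4.** By (3), $\nu\le1/(64L)$. Moreover $\lambda=2\sqrt{\delta\mu}\le2L$. Cauchy–Schwarz on the four terms of (11) gives
$$\nu\|g^r-g^\star\|^2\le\frac{\|p^r\|^2}{16L}+\frac\mu{16}\|u^r\|^2+\frac{25\lambda}{128}\|v^r\|^2+\frac{\beta\lambda}{128}\|v^{r-1}\|^2 .$$

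**Conclusion.** Inserting these bounds into Lemma 4.4 yields
$$\begin{aligned}
&\tfrac12\mathbb E|u^r_M|^2+(1+\tau)D^r+\tfrac{\mu+\lambda}2\|u^r\|^2-\langle w^r,u^r\rangle+\tfrac{23\lambda}{128}\|v^r\|^2\\
&\qquad\le\tau D^{r-1}+\tfrac\lambda2\|u^{r-1}\|^2-\beta\langle w^{r-1},u^{r-1}\rangle+\tfrac{17\beta\lambda}{128}\|v^{r-1}\|^2+\nu .
\end{aligned}$$
The claim follows from $\tau=\beta(1+\tau)$, $\lambda=\mu\tau$ and $\frac{17}{128}\le\frac16\le\frac{23}{128}$. ∎

### C.2 Final Rate – Proof of Theorem 4.6 and Corollary 4.7

*Proof of Theorem 4.6.* Theorem 4.3 and (6) give $\mu\,\mathbb E|X^\star_k|^2\le2(2\psi+1)+4\psi\le10\psi$. The initial paths are zero, so
$$\Phi^0=(1+\tau)\gamma\sum_{k<M}\mathbb E\,D_f(0,X^\star_k)\le5(1+\tau)\kappa T\psi .$$
Iterating Lemma 4.5 gives, for $r\ge1$,
$$\Phi^r+\tfrac12\mathbb E|u^r_M|^2\le(1+\tau)\big(5\kappa T\psi\,\beta^r+\nu\big).\tag{12}$$
Since $(1+\tau)\mu\le3L$ and $\nu\le2d\gamma$,
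$$\mu\,\mathbb E|z^R_M-X^\star_M|^2\le10(1+\tau)LT\psi\,\beta^R+12\gamma Ld .$$
Combine this with Theorem 4.3, using the triangle inequality and $(a+b)^2\le2a^2+2b^2$. ∎

*Proof of Corollary 4.7.* Take
$$\gamma=\frac1{256Ld\max\{\log(ed),\epsilon^{-2}\}},\qquad M=\Big\lceil\frac2{\gamma\mu}\log\frac{16\psi}{\epsilon^2}\Big\rceil,\qquad R=\Big\lceil\frac{\log(80(1+\tau)LT\psi/\epsilon^2)}{\log(1+1/\tau)}\Big\rceil .$$
The three terms of Theorem 4.6 are then at most $\epsilon^2/4$, $\epsilon^2/2$ and $\epsilon^2/4$. We have $1\le\mu T=O(\Lambda)$, $\tau\le2\sqrt\kappa$, and $\log(1+1/\tau)\ge\frac12\log(1+\sqrt{\mu/\delta})$. This gives the stated $R$ and $M$.

It remains to count bits. Lemma 4.5 and (12) give $\|z^r\|^2=O(\kappa T\psi/\mu)$. The same holds for $x^r$ and $y^r$, which are convex combinations of the paths $z^j$.

In any message, the $k$-th number is within $2\varrho$ of $\langle U_k,a_k\rangle$, where $a$ is $\mathsf G^r(f_c)$ or $g^r$, and $a_k$ is $\mathcal F_k$-measurable. By A1, A3 and (11), $\|a\|^2=O(\mu T\kappa^3\psi)$. Write that number as $\varrho j_k$ with $j_k\in\mathbb Z$. Then
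$$\frac1M\sum_{k<M}\mathbb E\,j_k^2\le2\|a\|^2+8 .$$
An integer $j$ has a prefix-free code of length $O(\log(2+j^2))$. Jensen's inequality gives $O(M\Lambda)$ expected bits. ∎

## D Proof of the Lower Bound

### D.1 The Conditional Minimizer – Proof of Lemma 5.1

For a closed convex cone $K$ with projection $\Pi_K$, the function $\frac12\mathrm{dist}^2(\cdot,K)$ is convex. Its gradient $I-\Pi_K$ is $1$-Lipschitz and vanishes at zero. The distance terms within $f_1$ act on disjoint blocks, as do those within $f_2$. This gives A1 and A3. It also gives A2, since $f-f_0=(f_2-f_1)/2$.

For $w=0$, the minimizer is zero. Otherwise let $e_{-1}=w/|w|$ and $e_j=a^j_{p_j}$ for $0\le j\le J$. Then $(e_{j-1},e_j)\in K_j$. We claim that $(e_{j-1},-e_j)$ lies in the polar cone of $K_j$.

For $j=0$, this is the Cauchy–Schwarz inequality. For $j\ge1$, write $p=p_{j-1}$. We need
$$\langle a^{j-1}_p,a^{j-1}_q\rangle\le\langle a^j_{A_j(p)},a^j_{A_j(q)}\rangle\qquad\text{for all }q .$$
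If $A_j(q)=A_j(p)$, the right side is $1$. Otherwise $q\ne p$, and by (4) the number $(2j-1)/(4J)$ lies between the two sides. This proves the claim.

The vectors $(e_{j-1},e_j)$ and $(e_{j-1},-e_j)$ are orthogonal. For $\alpha\ge\alpha'\ge0$, Moreau's decomposition therefore gives
$$(I-\Pi_{K_j})(\alpha e_{j-1},\alpha'e_j)=\frac{\alpha-\alpha'}2\,(e_{j-1},-e_j).\tag{13}$$

Now define
$$\alpha_j=|w|\,\frac{\cosh((J-j+\frac12)\omega)}{\cosh((J+\frac32)\omega)},\qquad-1\le j\le J+1 .$$
This sequence is positive and nonincreasing, with $\alpha_{-1}=|w|$ and $\alpha_{J+1}=\alpha_J$. By (13), at the point with $x_j=\alpha_je_j$,
$$\nabla_{x_j}f=\Big(\mu\alpha_j-\frac\delta4(\alpha_{j-1}-2\alpha_j+\alpha_{j+1})\Big)e_j,\qquad0\le j\le J .$$
This vanishes because $\alpha_{j-1}+\alpha_{j+1}=2\alpha_j\cosh\omega$ and $\cosh\omega=1+2\mu/\delta$. So this point minimizes $f(w,\cdot)$. Finally, $\cosh(s+t)\le e^t\cosh s$ for $t\ge0$, which gives $\alpha_J\ge|w|e^{-(J+1)\omega}$. ∎

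### D.2 Reduction from Pointer Chasing – Proof of Theorem 5.2

**Theorem D.1** (Nisan and Wigderson, 1993; sharpened by Yehudayoff, 2020). *There are absolute constants $c_0,C_0>0$ with the following property. Consider a public-coin protocol with at most $J$ alternating messages, in which Bob speaks first. If it announces the parity of $p_J$ correctly with probability at least $2/3$ on every input, then it sends at least $c_0n/J^2-C_0J\log n$ bits in the worst case.*

**Parameters.** We have
$$d^{-1/16}\le2\log(1+\sqrt{\mu/\delta})\le\omega\le4\log(1+\sqrt{\mu/\delta}).$$
It thus suffices to prove $R\ge\log d/(16\omega)-2$. Let $J=\lfloor\log d/(8\omega)\rfloor-1$. If $J\le2$, there is nothing to prove. Otherwise set
$$b=\Big\lfloor\frac{\sqrt d}{J+1}\Big\rfloor,\qquad m=d-(J+1)b\ge\frac d2,\qquad n=2\big\lceil e^{2d^{1/4}}\big\rceil .$$
Note that $J+1\le d^{1/16}\log d$ and $e^{-(J+1)\omega}\ge d^{-1/8}$.

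**The vectors in (4).** Draw $\bar a_1,\dots,\bar a_n$ independently and uniformly from $\{\pm(b-1)^{-1/2}\}^{b-1}$. By Hoeffding's inequality, some pair has $|\langle\bar a_p,\bar a_q\rangle|>1/(4J)$ with probability at most $n^2e^{-(b-1)/(32J^2)}$. This is less than one for large $d$, because $(b-1)/J^2=\Omega(d^{5/16}/\log^3d)$. Fix a family without such a pair. The vectors
$$a^j_p=\Big(\sqrt{j/(2J)},\ \sqrt{1-j/(2J)}\;\bar a_p\Big)$$
satisfy (4).

**A sample reveals the last pointer.** Fix $A$ and $B$. Couple the output optimally with $(W,X_0,\dots,X_J)\sim\pi$, and let $\tilde X_J$ be the last block of the output. Given $W$, the remaining blocks have a $\mu$-strongly convex potential in dimension at most $\sqrt d$. Lemmas 5.1 and A.1 and the accuracy assumption give
$$\mathbb E\big|\tilde X_J-\alpha_J(W)a^J_{p_J}\big|^2\le\frac{(1+d^{1/4})^2}\mu\le\frac{4\sqrt d}\mu .$$

Next, apply item 3 of Lemma A.1 to $W$, conditionally on the other blocks. Since $L\le2d^{1/8}\mu$, with probability at least $1-e^{-m}$,
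$$\alpha_J(W)^2\ge d^{-1/4}\frac m{e^3L}\ge\frac{d^{5/8}}{4e^3\mu}.$$
By Markov's inequality, $|\tilde X_J-\alpha_J(W)a^J_{p_J}|<\alpha_J(W)/8$ with probability $1-O(d^{-1/8})$. Distinct vectors $a^J_p$ have inner product at most $3/4$. On this event, $p_J$ is therefore the unique maximizer of $p\mapsto\langle\tilde X_J,a^J_p\rangle$.

**The simulation.** Suppose that $2R\le J$. Alice simulates the server and the clients holding $f_1$, and Bob simulates the others. Each round becomes a message from Bob followed by one from Alice. In place of the last broadcast, Alice announces the parity of the decoded pointer.

They abort if the simulated protocol would exceed $10e^{d^{1/4}}$ bits, which has probability at most $1/10$. For large $d$, the resulting protocol has at most $J$ messages, uses $O(Je^{d^{1/4}})$ bits, and errs with probability at most $1/3$. Since $n\ge e^{2d^{1/4}}$, this contradicts Theorem D.1.

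Hence $2R\ge J+1>\log d/(8\omega)-1$, which proves the theorem. ∎
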